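# The Worst-Case Bias of the Generalized Subspace Information Criterion — Sparse Regressors under Discrete Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Generalized Subspace Information Criterion (GSIC) predicts the generalization error of regularized linear regression. For the ℓ₁ regularizer, its unsmoothed form is exactly unbiased under Gaussian noise. We determine its worst-case bias under discrete noise. Consider $n$ samples, full-rank designs with $p\le n/2$ columns and leverages at most $1/\lfloor n/p\rfloor$, fits with at most $s$ nonzero coefficients on average, and error measured at the training inputs. For i.i.d. noise from any centered law with finite support and variance $\sigma^2>0$, the worst-case bias has the order
$$\frac{\sigma^2}{n}\cdot\frac{s\log(ep/s)}{\log(n/p)},$$
provided the second factor exceeds a constant. All constants depend only on the noise law. The upper bound holds for all sub-Gaussian noise. The lower bound uses highly collinear designs on which GSIC chooses the worse of two regularization constants for every realization of the noise. The results apply equally to Mallows' $C_p$ and Stein's unbiased risk estimate for the lasso.

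## 1 Introduction

A regularization constant is commonly chosen by minimizing an estimate of the generalization error. Such an estimate is most useful if it remains valid when little is known about the noise. For quadratic regularizers, $C_L$ [1] and the Subspace Information Criterion [2] are unbiased whatever the shape of the noise distribution.

Tsuda, Sugiyama and Müller [3] extended the latter criterion to non-quadratic regularizers and called the extension GSIC. They allowed any symmetric i.i.d. noise with enough moments, including discrete noise. For a fixed number of parameters they showed a bias of $O(n^{-2})$, assuming that the estimator is a polynomial in the outputs. Their main application, the ℓ₁ regularized regressor or lasso [4], does not satisfy this assumption, and they left its removal open. This raises the question of how much of the guarantee can hold for the lasso.

For Gaussian noise the answer is known. Stein's identity [5] applies, and the number of nonzero coefficients is an unbiased estimate of the degrees of freedom [6, 7, 8]. For other noise, the closest work is that of Fathi, Goldstein, Reinert and Saumard [9]. They bound the bias of Stein's estimate through Stein kernels and zero-bias couplings, and they treat soft thresholding, which is the lasso for an orthogonal design. However, a discrete law has no Stein kernel, and the Jacobian of the lasso is discontinuous. We know of no earlier sharp bound for general designs that covers discrete noise. The counterexamples of Kaufman and Rosset [10] concern a different property, the monotonicity of the degrees of freedom.

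When all leverages are small, the lasso sees only averages of many noise variables. One might therefore expect the Gaussian answer to hold up to a power of the largest leverage. We show that, for every noise law with finite support, the worst-case gain from small leverage is only *logarithmic* once the model is moderately large. For example, with $p\approx n^{1/2}$, $s\approx n^{1/4}$ and leverages of order $n^{-1/2}$, the bias can be a constant fraction of the generalization error. A matching upper bound holds without any density, symmetry or conditioning assumption.

The construction draws on the repeated folding used to approximate a disc [11] and a parabola [12] with few constraints or units. It is related to examples of exponentially long regularization paths [13, 14]. Here the regularization constant is fixed, and the linear pieces must be aligned with every value that the noise can take. The upper bound uses the idea of controlling selection bias by mutual information [15], the partition theorem of Marcus, Spielman and Srivastava [16], and a small ball argument in the style of Rudelson and Vershynin [17].

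Sec. 2 fixes the setting, and Sec. 3 states the two bounds. Sec. 4 gives the consequence for model selection, Sec. 5 treats variants of the criterion, and Sec. 6 concludes. The theorems are proved in the appendices.

## 2 Preliminaries

We observe
$$y=K\theta^*+\epsilon,$$
where $K$ is a fixed $n\times p$ design matrix of rank $p<n$. The $\epsilon_i$ are independent, with mean zero and variance $\sigma^2>0$. The noise is called *$\kappa$-sub-Gaussian* if $Ee^{t\epsilon_i/\sigma}\le e^{\kappa^2t^2/2}$ for all $t$ and $i$. Every centered law with finite support has this property for some $\kappa$.

Put $V=(K^TK)^{-1}$. The *leverages* are the diagonal elements of $KVK^T$, and $h$ denotes the largest one. They sum to $p$, so $h\ge p/n$. We write $\|\cdot\|$ for the Euclidean and operator norms.

For $\lambda>0$, the sparse regressor is
$$\hat\theta=\operatorname*{argmin}_\theta\ \frac1n\|y-K\theta\|^2+\lambda\|\theta\|_1,$$
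and $S$ denotes its support. Given the positive semidefinite second moment matrix $P$ of the basis functions at a test input, the generalization error is
$$J_G=E(\hat\theta-\theta^*)^TP(\hat\theta-\theta^*).$$
Let $\hat\theta^u=VK^Ty$. Let $W_S$ be the $p\times p$ matrix that equals $(K_S^TK_S)^{-1}$ on $S\times S$ and is zero elsewhere.

**Definition 1 (GSIC for the ℓ₁ regularizer)**
$$\mathrm{GSIC}=(\hat\theta-\hat\theta^u)^TP(\hat\theta-\hat\theta^u)+2\sigma^2\operatorname{tr}(PW_S)-\sigma^2\operatorname{tr}(PV).\tag{1}$$

In [3], the second term is computed from the Hessian of the surrogate $\sum_j\theta_j\tanh(\gamma\theta_j)$. Formula (1) is the limit $\gamma\to\infty$, and we return to finite $\gamma$ in Sec. 5. An unknown $\sigma^2$ is replaced by $\hat\sigma^2=\|y-K\hat\theta^u\|^2/(n-p)$.

It is convenient to use orthonormal coordinates. Write $K=UA$ with $U^TU=I_p$ and $A$ invertible. The rows $u_i^T$ of $U$ satisfy $\sum_iu_iu_i^T=I_p$ and $\|u_i\|^2\le h$. Put
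$$\xi=U^T\epsilon,\qquad z^*=A\theta^*,\qquad z=z^*+\xi,\qquad\mu=n\lambda/2.$$
Then $\hat\theta$ minimizes $\frac12\|z-A\theta\|^2+\mu\|\theta\|_1$. With $A_j$ the columns of $A$, it is characterized by
$$A_j^T(z-A\hat\theta)=\mu\operatorname{sign}\hat\theta_j\quad(j\in S),\qquad|A_j^T(z-A\hat\theta)|\le\mu\quad(j\notin S).\tag{2}$$
The fit $g(z)=A\hat\theta$ is the proximal map of a convex function. Hence
$$\|g(z)-g(z')\|^2\le(z-z')^T(g(z)-g(z')),\tag{3}$$
and in particular $g$ is 1-Lipschitz.

Let $\Pi_S$ be the orthogonal projection onto the span of $\{A_j:j\in S\}$. By (2), the set of $z$ with a given sign vector $\omega=\operatorname{sign}\hat\theta$ is convex, and on it
$$g(z)=\Pi_Sz-v_\omega\tag{4}$$
for a fixed vector $v_\omega$. Thus $\nabla g=\Pi_S$ almost everywhere.

Put $Q=A^{-T}PA^{-1}$. Its norm $\chi=\|Q\|$ is the largest eigenvalue of $PV$. Expanding the first term of (1) gives
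$$J_G-E[\mathrm{GSIC}]=2\left(E\,\xi^TQg(z)-\sigma^2E\operatorname{tr}(Q\Pi_S)\right).\tag{5}$$

When the error is measured at the training inputs, $P=K^TK/n$ and $Q=I/n$. Then
$$n\,\mathrm{GSIC}=\|z-g(z)\|^2+\sigma^2(2|S|-p),\tag{6}$$
which is $C_p$, or Stein's estimate, up to a term that does not depend on $\lambda$. In this case (5) equals $2\sigma^2(\mathrm{df}-E|S|)/n$, where $\mathrm{df}=\sigma^{-2}\sum_i\operatorname{Cov}(y_i,(K\hat\theta)_i)$ is the degrees of freedom.

## 3 Worst-Case Bias

### 3.1 Basic Idea

By (5), GSIC substitutes a derivative for a covariance. The substitution fails for a staircase that is flat around every value its argument can take. The observed derivative is then always zero, although the function follows the noise.

A counting heuristic suggests how many staircases the lasso can hold. With $s$ nonzero coefficients, it has roughly $(ep/s)^s$ linear pieces available. An average of $N\approx n/p$ noise variables with finite support takes $N^{O(1)}$ values. Giving a separate piece to each joint value of $k$ such averages should therefore be possible up to
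$$k\approx\frac{s\log(ep/s)}{\log N}.$$
The next two theorems show that no design produces a bias of larger order than this count predicts, and that some design attains it.

### 3.2 Upper Bound

**Theorem 1** *Assume that the noise is $\kappa$-sub-Gaussian, $h\le1/2$, and $E|S|\le s$ with $1\le s\le p$. Then*
$$|E[\mathrm{GSIC}]-J_G|\le C_\kappa\,\sigma^2\chi\,\frac{s\log(ep/s)}{\log(1/h)},$$
*where $C_\kappa$ depends only on $\kappa$. The same holds when GSIC uses $\hat\sigma^2$.*

The proof is in Appendix A.

### 3.3 Lower Bound

For integers $1\le s\le p\le n/2$, put
$$\Psi=\frac{\log(ep/s)}{\log(n/p)}.$$

**Theorem 2** *Let the noise be i.i.d. from a law $F$ with finite support, mean zero and variance $\sigma^2>0$. There are constants $c_F,C_F>0$ with the following property. Whenever $s\Psi\ge C_F$, there exist a design $K$ of rank $p$ with $h=1/\lfloor n/p\rfloor$, a parameter $\theta^*$, constants $0<\lambda_1<\lambda_2$, and integers $1\le m\le s$ and $k\ge c_Fs\Psi$ such that, for $P=K^TK/n$:*

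*(a) For every realization of the noise, the solutions at $\lambda_1$ and $\lambda_2$ both have exactly $m$ nonzero coefficients. These coefficients are positive, and the inequalities in (2) are strict. The solution at $\lambda_2$ has the support of $\theta^*$.*

*(b) For every realization of the noise, $\mathrm{GSIC}(\lambda_1)<\mathrm{GSIC}(\lambda_2)$.*

*(c) The following inequalities hold:*
$$\frac n{\sigma^2}J_G(\lambda_1)>m+\frac k5,\qquad\frac n{\sigma^2}E[\mathrm{GSIC}(\lambda_1)]<m-\frac k2,\qquad\frac n{\sigma^2}J_G(\lambda_2)<m+\frac1{10}.$$

*These statements also hold when GSIC uses $\hat\sigma^2$.*

The proof is in Appendix D. Since $\log\lfloor n/p\rfloor$ and $\log(n/p)$ are comparable, the two theorems match.

**Corollary 1** *Under the assumptions of Theorem 2, take the supremum over designs of rank $p$ with $h\le1/\lfloor n/p\rfloor$, and over $\theta^*$ and $\lambda$ with $E|S|\le s$. For $P=K^TK/n$,*
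$$\sup|E[\mathrm{GSIC}]-J_G|\asymp\frac{\sigma^2}{n}\,s\Psi,\qquad\text{equivalently}\qquad\sup\big|\mathrm{df}-E|S|\big|\asymp s\Psi,$$
*with constants depending only on $F$.*

Thus, for $s\to\infty$, the worst-case bias is negligible against the penalty scale $\sigma^2s/n$ if and only if
$$\log(ep/s)=o(\log(n/p)).$$
Also, $p=s$ of order $\log n$ already permits a bias of order $1/n$. This does not contradict the theorem of [3], which concerns polynomial estimators and fixed $p$. It does exclude any design-uniform extension to the lasso of the form $p^{O(1)}n^{-1-\delta}$ with $\delta>0$, even for noise taking the two values $\pm1$ and leverages of order $p/n$.

## 4 Consequence for Model Selection

A bias that is the same for all candidates would be harmless. The bias in Theorem 2 changes the selected model. Given the candidates $\lambda_1$ and $\lambda_2$, GSIC always selects $\lambda_1$, although $\lambda_2$ always recovers the true support. By part (c),
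$$\frac{J_G(\lambda_1)}{J_G(\lambda_2)}\ge1+\frac{k}{11m}\ge1+\frac{c_F}{11}\Psi.$$

For $p=\lfloor n^{1/2}\rfloor$ and $s=\lfloor n^{1/4}\rfloor$ we have $\Psi\to1/2$. A constant factor is then lost even though the leverages vanish polynomially. For fixed $n/p\ge2$ and $s=\lfloor p^{1/2}\rfloor$, the factor grows at least like $\log p$.

A different penalty on the model size does not help. The two fits have the same size, and the first has the smaller training error. Hence $\lambda_1$ is selected by every criterion that depends only on these two quantities and is strictly increasing in the training error. This includes the usual lasso versions of AIC, BIC and generalized cross validation.

## 5 Variants of the Criterion

### 5.1 The Smooth Surrogate

The criterion in [3] uses, in place of $W_S$, the matrix
$$W^0=\left(K^TK+\tfrac{n\lambda}2\operatorname{diag}\big(\gamma\psi(\gamma\hat\theta_j)\big)\right)^{-1},\qquad\psi(t)=(t\tanh t)''.$$
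Since $\psi(0)=2$ and $\psi$ decays exponentially, $W^0\to W_S$ as $\gamma\to\infty$.

The substitution $(K,\theta^*,\lambda)\mapsto(K/t,t\theta^*,\lambda/t)$ preserves the outputs and the fitted values. Its effect on $KW^0K^T$ is to replace $\gamma$ by $t\gamma$. The noise vector takes finitely many values, and the inequalities in (b) and (c) are strict. Taking $t$ large therefore proves Theorem 2 for the smoothed criterion with any prescribed $\gamma>0$.

### 5.2 Other Criteria That Are Exact for Gaussian Noise

Let $F_\delta$ be the convolution of $F$ with the uniform law on $[-\delta,\delta]$.

**Corollary 2** *Fix $K,\theta^*,\lambda_1$ and $P$ as in Theorem 2, and let $\delta>0$ be sufficiently small, depending on these. Let $\Phi(\hat\theta^u,\hat\sigma^2)$ be any criterion that is unbiased for $J_G(\lambda_1)$ under Gaussian noise, for all true parameters and variances. Under $F_\delta$, its bias at $\theta^*$ has absolute value at least $\sigma^2k/(2n)$.*

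*Proof.* Under Gaussian noise, GSIC with $\hat\sigma^2$ is unbiased, by (5), Stein's identity and the independence of $\hat\sigma^2$ and $z$. The statistic $(\hat\theta^u,\hat\sigma^2)$ is complete in the Gaussian linear model. Hence $\Phi=\mathrm{GSIC}$ for Lebesgue almost every $y$, and so almost surely under $F_\delta$.

By part (a), the support is constant near each output vector that is possible under $F$. The bias of GSIC is therefore continuous at $\delta=0$, and part (c) applies. ∎

### 5.3 Standardized Columns

The bias is not caused by unequal column norms. Rescale the example so that all $\|A_j\|\ge1$, and put $t_j=2/(1+\|A_j\|^2)\in(0,1]$. Add one coordinate, supported by $\lfloor n/p\rfloor$ new observations, and use the $p+1$ unit columns
$$(t_jA_j,\,1-t_j)\quad(1\le j\le p),\qquad(0,1).$$
Give the former the true coefficients $\theta_j^*/t_j$, and give the last one a sufficiently large positive coefficient.

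Then (2) holds with coefficients $\hat\theta_j/t_j$, a positive last coefficient, and residual $(z-g(z),\mu)$. Indeed, the $j$th inner product in (2) is a convex combination of its old value and $\mu$. Both $|S|$ and $\mathrm{df}$ increase by one, so their difference is unchanged.

## 6 Concluding Remarks

We determined the order of the worst-case bias of GSIC for sparse regressors, for every finitely supported noise law and in the range $s\Psi\ge C_F$. Below that range we have only the upper bound. The extremal designs are highly collinear and are adapted to the noise law. We do not claim the lower bound for well-conditioned designs, for a fixed smooth noise density, or for the biased criterion GSICb of [3].

The logarithmic rate can be avoided by giving up exactness under Gaussian noise. Suppose $\sigma$ is known, and average $W_S$ over Gaussian perturbations of $y$ with standard deviation $\sigma h^{1/4}$, in the spirit of Ye [18]. Inequality (11) below bounds the resulting bias by $C_\kappa\sigma^2\chi\,p\,h^{1/4}$ for every design. Smoothing in the outputs thus gives a guarantee that the tanh surrogate does not. The best rate for such criteria when $s\ll p$ is left open here.

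## A Proof of Theorem 1

By scaling, assume $\sigma=1$ and $\|Q\|\le1$. In Appendices A–C, the constant $C$ depends only on $\kappa$. We write
$$\ell=\log(ep/s)\ge1,\qquad L=\log(1/h),\qquad D=E\,\xi^TQg(z)-E\operatorname{tr}(Q\Pi_S).$$

Let $H$ denote Shannon entropy. Suppose a random vector $\omega\in\{-1,0,1\}^p$ has on average at most $t\in(0,p]$ nonzero elements, and put $q_j=\Pr(\omega_j\ne0)$. Subadditivity and concavity give
$$H(\omega)\le\sum_jq_j\log(2e/q_j)\le2t\log(ep/t).\tag{7}$$

The following lemmas hold under the assumptions of the theorem. They are proved in Appendices B and C.

**Lemma 1** $|E\,\xi^TQg(z)|\le C(s+s\ell/L)$.

**Lemma 2** *There is $h_0=h_0(\kappa)\in(0,1/2)$ such that $|D|\le Cs\ell/L$ whenever $h\le h_0$ and $\ell\le L/128$.*

If Lemma 2 does not apply, then $\ell/L\ge\min\{1/128,\,1/\log(1/h_0)\}$. Lemma 1 and $|\operatorname{tr}(Q\Pi_S)|\le|S|$ then give $|D|\le Cs\ell/L$ as well. By (5), this proves the theorem for known variance.

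The estimate $\hat\sigma^2$ equals $\epsilon^T(I-UU^T)\epsilon/(n-p)$. It has mean one and variance at most $C/(n-p)$. Also $E|S|^2\le ps$ and $p\le nh\le n/2$. Using $\hat\sigma^2$ therefore changes the bias by at most
$$2\left|E(\hat\sigma^2-1)\operatorname{tr}(Q\Pi_S)\right|\le C\sqrt{\frac{ps}{n-p}}\le C\sqrt{hs}\le\frac{Cs}L.\qquad∎$$

## B Proof of Lemma 1

We reveal the noise in about $L$ stages and work at a stage that carries little information about $S$.

We use the following theorem [16, Corollary 1.5]. If $\sum_iu_iu_i^T=I$ and $\|u_i\|^2\le h$, then for each positive integer $r$ the indices can be partitioned into $r$ sets $\mathcal I_a$ with
$$\Big\|\sum_{i\in\mathcal I_a}u_iu_i^T\Big\|\le(r^{-1/2}+h^{1/2})^2.$$
Take $r=2^{j_0}$ with $j_0=\lfloor\log_2(1/h)\rfloor\ge L/2$. The right side is then at most $4/r$.

Arrange the sets in a uniformly random order, independently of the noise. Let $Y_a$ be the sum of $u_i\epsilon_i$ over the $a$th set. For $0\le j\le j_0$, let $\mathcal F_j$ be generated by the order and by the $Y_a$ with $a>2^j$.

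The differences $H(S\mid\mathcal F_j)-H(S\mid\mathcal F_{j-1})$ sum to at most $H(S)$, which is at most $2s\ell$ by (7). Fix $j\ge1$ for which the difference is at most $4s\ell/L$, and put
$$\zeta=\sum_{2^{j-1}<a\le2^j}Y_a,\qquad\rho=2^{j-1}/r,\qquad g=g(z),\qquad\bar g=E[g\mid\mathcal F_j].$$
Since $\zeta$ is $\mathcal F_{j-1}$-measurable, the conditional mutual information satisfies $I(S;\zeta\mid\mathcal F_j)\le4s\ell/L$. Moreover $E[\zeta\mid\epsilon]=\rho\xi$ and $E[\zeta\mid\mathcal F_j]=0$, so
$$\rho\,E\,\xi^TQg=E\,\zeta^TQ(g-\bar g).\tag{8}$$

Put $d=E\,\xi^Tg$. Applying (3) to two conditionally independent copies of $z$ given $\mathcal F_j$ yields
$$E\|g-\bar g\|^2\le E\sum_{a\le2^j}Y_a^Tg=2\rho d.\tag{9}$$

The partition bound gives $E[e^{v^T\zeta}\mid\mathcal F_j]\le e^{2\kappa^2\rho\|v\|^2}$ for all $v$. Let $\mathcal V$ be an $\mathcal F_j$-measurable subspace, with orthogonal projection $\Pi_{\mathcal V}$. Average this inequality over $v=G/\sqrt{8\kappa^2\rho}$, with $G$ standard Gaussian on $\mathcal V$. We obtain
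$$E\left[\exp\frac{\|\Pi_{\mathcal V}\zeta\|^2}{16\kappa^2\rho}\ \Big|\ \mathcal F_j\right]\le2^{\dim\mathcal V/2}.$$

For a fixed set $T$, let $\mathcal V_T$ be the span of $Q\bar g$ and the $QA_i$ with $i\in T$. Its dimension is at most $|T|+1$. Thus the function
$$\varphi(T,\zeta)=\frac{\|\Pi_{\mathcal V_T}\zeta\|^2}{16\kappa^2\rho}-\frac{|T|+1}2$$
satisfies $E[e^{\varphi(T,\zeta)}\mid\mathcal F_j]\le1$.

Apply the entropy inequality $E_{\nu}\varphi\le\mathrm{KL}(\nu\|\nu')+\log E_{\nu'}e^\varphi$ to the conditional law of $(S,\zeta)$ and the product of its marginals. It gives $E\varphi(S,\zeta)\le I(S;\zeta\mid\mathcal F_j)$. Therefore
$$E\|\Pi_{\mathcal V_S}\zeta\|^2\le16\kappa^2\rho\,(s+4s\ell/L).\tag{10}$$

Since $Q(g-\bar g)\in\mathcal V_S$, the Cauchy–Schwarz inequality and (8)–(10) imply
$$|E\,\xi^TQg|^2\le32\kappa^2d\,(s+4s\ell/L).$$
The case $Q=I$ shows that $d\le32\kappa^2(s+4s\ell/L)$. Substituting this bound proves the lemma for general $Q$. ∎

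## C Proof of Lemma 2

Put $\eta=h^{1/16}$ and $\tau=\eta^4$, and take $h_0$ small enough that $\eta\le1/4$. Let $G$ be an independent standard Gaussian vector in $\mathbb R^p$. Denote the signs and the support at $z$ by $\omega,S$, and those at $z+\tau G$ by $\omega',S'$.

**Step 1: smoothing.** Let $g_\tau(x)=Eg(x+\tau G)$. Then $\|g_\tau-g\|\le\tau\sqrt p$ everywhere, so replacing $g$ by $g_\tau$ changes $E\,\xi^TQg(z)$ by at most $\tau p$.

We have $\nabla g_\tau(z)=E[\Pi_{S'}\mid z]$. The $L^1$ distance between the densities of $N(x,\tau^2I)$ and $N(x',\tau^2I)$ is at most $\|x-x'\|/\tau$. Hence $\nabla g_\tau$ is $1/\tau$-Lipschitz in operator norm.

The function $\varphi_i(t)=u_i^TQg_\tau(z-u_i\epsilon_i+tu_i)$ is independent of $\epsilon_i$, and its derivative is $\|u_i\|^3/\tau$-Lipschitz. Expansion at zero shows that both $E\epsilon_i\varphi_i(\epsilon_i)$ and $E\varphi_i'(\epsilon_i)$ lie within $C\|u_i\|^3/\tau$ of $E\varphi_i'(0)$. Summing over $i$ and using $\sum_i\|u_i\|^3\le p\sqrt h$, we get
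$$\left|E\,\xi^TQg(z)-E\operatorname{tr}(Q\Pi_{S'})\right|\le Cp\,h^{1/4}.\tag{11}$$
This step uses no restriction on $h$ or $s$.

Let $\mathcal V$ be the span of the eigenvectors of $\Pi_S-\Pi_{S'}$ whose eigenvalues have modulus at least $\eta$. Put $r=\dim\mathcal V$. The nuclear norm of $\Pi_S-\Pi_{S'}$ is at most $r+\eta p$, so
$$|D|\le Er+C\eta p.\tag{12}$$
The matrix $\Pi_S-\Pi_{S'}$ acts as $-I$ on $\operatorname{range}\Pi_{S'}\cap\ker\Pi_S$. Hence we also have $|S'|\le|S|+r$.

**Step 2: a small ball bound.** We claim that, for $h_0$ small enough, every fixed subspace $\mathcal U$ of dimension $d$ and every $x\in\mathcal U$ satisfy
$$\Pr\left(\|\Pi_{\mathcal U}\xi-x\|\le\eta\sqrt d\right)\le e^{-dL/32}.\tag{13}$$

The case $d=0$ is trivial. Otherwise write $\Pi_{\mathcal U}u_i=\sqrt{c_i}\,e_i$ with unit vectors $e_i$, omitting zero terms. Then $c_i\le h$, $\sum_ic_ie_ie_i^T=I_{\mathcal U}$ and $\sum_ic_i=d$. Under the second of these conditions, the geometric Brascamp–Lieb inequality [19] states that
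$$\int_{\mathcal U}\prod_if_i(e_i^Tv)^{c_i}\,dv\le\prod_i\Big(\int_{\mathbb R}f_i\Big)^{c_i}$$
for nonnegative integrable $f_i$.

Let $\phi_i$ be the characteristic function of $\epsilon_i$. Let $\Gamma$ and $\Gamma_1$ be standard Gaussian on $\mathcal U$ and on $\mathbb R$. The probability in (13) is at most
$$\begin{aligned}
e^{d/2}Ee^{-\|\Pi_{\mathcal U}\xi-x\|^2/(2\eta^2)}
&\le e^{d/2}E\prod_i\left|\phi_i(\sqrt{c_i}\,e_i^T\Gamma/\eta)\right|\\
&\le e^{d/2}\prod_i\left(E\left|\phi_i(\sqrt{c_i}\,\Gamma_1/\eta)\right|^{1/c_i}\right)^{c_i}.
\end{aligned}$$
The first inequality uses the Fourier representation of the Gaussian kernel. The second is Brascamp–Lieb, with the standard normal density included as a factor in each $f_i$.

The third moments are bounded, so there is $t_0=t_0(\kappa)>0$ with $|\phi_i(t)|\le e^{-t^2/4}$ for $|t|\le t_0$. Each expectation in the last product is therefore at most
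$$Ee^{-\Gamma_1^2/(4\eta^2)}+\Pr(|\Gamma_1|>t_0\eta/\sqrt h)\le\sqrt2\,\eta+\frac h{t_0^2\eta^2}\le C\eta.$$
Choosing $h_0$ so that $C\sqrt e\,\eta\le\sqrt\eta$ proves (13).

**Step 3: bounding $Er$.** By (4) and the Lipschitz property,
$$\|(\Pi_S-\Pi_{S'})z-v_\omega+v_{\omega'}\|=\|g(z)-g(z+\tau G)+\tau\Pi_{S'}G\|\le2\tau\|G\|.$$
Project onto $\mathcal V$ and invert $\Pi_S-\Pi_{S'}$ there. This gives
$$\|\Pi_{\mathcal V}\xi-x\|\le2\tau\|G\|/\eta,$$
where $\mathcal V$ and $x\in\mathcal V$ are determined by $\Omega=(\omega,\omega')$.

For each fixed value $a$ of $\Omega$, let $r_a$ be the corresponding dimension. Let $\mathcal E_a$ be the event in (13) for the corresponding subspace and center. If $r\ge\eta p$ and $\|G\|\le\sqrt p/\eta$, then
$$2\tau\|G\|/\eta\le2\eta^{3/2}\sqrt r\le\eta\sqrt r,$$
so $\mathcal E_\Omega$ occurs. Since $\Pr(\|G\|>\sqrt p/\eta)\le\eta^2$, it follows that
$$Er\le2\eta p+E[r\mathbf 1_{\mathcal E_\Omega}].$$

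By (13), the variables $X_a=(Lr_a/32)\mathbf 1_{\mathcal E_a}$ satisfy $Ee^{X_a}\le2$. With $q_a=\Pr(\Omega=a)$, Jensen's inequality gives
$$EX_\Omega-H(\Omega)\le\log E\left[q_\Omega e^{X_\Omega}\right]\le\log\sum_aq_aEe^{X_a}\le\log2.$$

Apply (7) to $\omega$ with $t=s$, and to $\omega'$ with $t=\min\{p,s+Er\}\ge s$. This gives $H(\Omega)\le4s\ell+2\ell\,Er$. Consequently
$$Er\le2\eta p+\frac{32}L(5s\ell+2\ell\,Er).$$
Since $\ell\le L/128$, we conclude that $Er\le4\eta p+320s\ell/L$. Finally,
$$\eta p=se^{\ell-1-L/16}\le se^{-L/32}\le32s/L.$$
The lemma now follows from (12). ∎

## D Proof of Theorem 2

The staircases are described by a linear program that rounds a vector to a grid.

**Definition 2 (Code)** *An $(m,q)$-code for a finite set $\mathcal W\subset\mathbb R^k$ consists of $q$ triples $(a_j,b_j,c_j)\in\mathbb R^k\times\mathbb R^m\times\mathbb R$, vectors $b^*,\nu\in\mathbb R^m$ with $\nu^Tb_j=1$ for all $j$, and a set $T_w$ of $m$ indices for each $w\in\mathcal W$, such that:*

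*(C1) The vectors $b_j$, $j\in T_w$, form a basis of $\mathbb R^m$. There are weights $x_j(w)>0$ with $\sum_{j\in T_w}x_j(w)(a_j,b_j)=(w,b^*)$.*

*(C2) For every $\alpha$ with $\|\alpha-w\|_\infty<1/2$, there is $\beta\in\mathbb R^m$ for which the slack $c_j-\alpha^Ta_j-\beta^Tb_j$ is zero for $j\in T_w$ and positive for all other $j$.*

**Lemma 3** *Let $M\ge1$ and $1\le s\le p/4$ be integers with $s\log(ep/s)\ge8\log(2M+1)$. Then $\{-M,\dots,M\}^k$ has an $(m,p)$-code for some positive integers $m,k$ with*
$$m\le s,\qquad k+m\le p,\qquad k\ge\frac{s\log(ep/s)}{16\log(2M+1)}.$$

The lemma is proved in Appendix E.

**Step 1: the noise lies near a grid.** Assume $\sigma=1$ and put $N=\lfloor n/p\rfloor\ge2$. Let the columns of $U$ be the normalized indicators of $p$ disjoint blocks of $N$ observations. For every invertible $A$, the design $K=UA$ has $h=1/N$.

Suppose $F$ has $d$ atoms. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le t\le(10N)^d$ such that $t$ times each atom lies within $1/(10N)$ of an integer. Put $\Delta=1/(t\sqrt N)\le1$.

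Each $\xi_j/\Delta$ is $t$ times a sum of $N$ atoms. It therefore always lies within $1/10$ of an integer in $[-M,M]$, where $M\ge1$ can be chosen with $\log(2M+1)\le C_F'\log N$.

Take $C_F$ large. Then $p\ge s\log(ep/s)\ge C_F\log2\ge4$. Replacing $s$ by $\min\{s,\lfloor p/4\rfloor\}$ reduces $s\log(ep/s)$ by a factor of at most eight. Lemma 3 thus supplies an $(m,p)$-code for $\{-M,\dots,M\}^k$ with $m\le s$, $k+m\le p$ and $k\ge c_Fs\Psi$.

Split $\xi=(\xi^{(1)},\xi^{(2)},\xi^{(3)})$ into parts of dimensions $k$, $m$ and $p-k-m$. Let $w$ be the integer vector nearest to $\xi^{(1)}/\Delta$. Define
$$\begin{aligned}
\mu_1&=\Delta^2/4,&T^{(1)}&=T_w,&\alpha_1&=2\xi^{(1)}/\Delta-w,\\
\mu_2&=\Delta^2(M+1),&T^{(2)}&=T_0,&\alpha_2&=\Delta\xi^{(1)}/(2\mu_2),
\end{aligned}$$
and $\lambda_i=2\mu_i/n$. Then $\|\alpha_1-w\|_\infty\le1/5$ and $\|\alpha_2\|_\infty<1/2$. Condition (C2) gives vectors $\beta_1,\beta_2$ whose slacks vanish exactly on $T^{(1)}$ and $T^{(2)}$, respectively.

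Adding a constant to all $c_j$, and the same multiple of $\nu$ to each $\beta$, leaves the slacks unchanged. The noise has finitely many realizations, so we may assume that each $c_j$ exceeds all slacks that occur. Then $c_j>0$, and
$$0<\alpha_i^Ta_j+\beta_i^Tb_j<c_j\qquad(j\notin T^{(i)}).\tag{14}$$

**Step 2: a preliminary design.** For $R>0$, define the columns
$$A_j^0=\frac1{c_j}\left(\frac\Delta2a_j,\ Rb_j,\ 0\right)\in\mathbb R^p.$$
Let $\theta_j^*=c_jx_j(0)$ for $j\in T_0$, and $\theta_j^*=0$ otherwise. Then $z^*=(0,Rb^*,0)$.

Fix a noise realization and $i\in\{1,2\}$, and write $\mu=\mu_i$ and $T=T^{(i)}$. We look for a solution supported on $T$, with coefficients $c_jx_j$ and residual
$$\left(2\mu\alpha/\Delta,\ \mu\beta/R,\ \xi^{(3)}\right).$$
The definition of the residual and the equalities in (2), with positive signs, become
$$\begin{aligned}
\sum_{j\in T}x_jb_j+\frac\mu{R^2}\beta&=b^*+\frac{\xi^{(2)}}R,\\
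\frac\Delta2\sum_{j\in T}x_ja_j+\frac{2\mu}\Delta\alpha&=\xi^{(1)},\\
\alpha^Ta_j+\beta^Tb_j&=c_j\qquad(j\in T).
\end{aligned}\tag{15}$$

This is a square linear system in $(x,\alpha,\beta)$. At $1/R=0$ it is nonsingular, because by (C1) its three lines determine $x$, $\alpha$ and $\beta$ in turn. Its solution there is $(x(w),\alpha_1,\beta_1)$ for $i=1$, and $(x(0),\alpha_2,\beta_2)$ for $i=2$.

By continuity, for large $R$ the solution still has $x_j>0$ and satisfies (14). Hence (2) holds with strict inequalities. One choice of $R$ works for all realizations. The resulting fits $g_1,g_2$ satisfy, as $R\to\infty$,
$$g_1-z^*\to(\Delta w/2,\ \xi^{(2)},\ 0),\qquad g_2-z^*\to(0,\ \xi^{(2)},\ 0).\tag{16}$$

For $j\le k$ we have $E\xi_j^2=1$ and $|\Delta w_j-\xi_j|\le1/10$. The triangle inequality in $L^2$ gives
$$E(\Delta w_j/2)^2\ge0.45^2>\tfrac15,\qquad E(\xi_j-\Delta w_j/2)^2\le0.55^2<\tfrac12.$$
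By (16), we can therefore fix $R$ so that also
$$\begin{gathered}
E\|g_1-z^*\|^2>m+\frac k5,\qquad E\|g_2-z^*\|^2<m+\frac1{10},\\
E\|z-g_1\|^2+2m-p<m-\frac k2.
\end{gathered}\tag{17}$$

**Step 3: full rank.** Each submatrix $A_T^0$ used above has full column rank, by (C1). The candidate coefficients
$$(A_T^TA_T)^{-1}\left(A_T^T(A\theta^*+\xi)-\mu\mathbf 1\right)$$
are thus continuous in $A$ near $A^0$, and they satisfy the equalities in (2). Choose an invertible $A$ so close to $A^0$ that positivity, the strict inequalities in (2), and (17) all persist. The candidates are then the unique lasso solutions. This proves (a). Part (c) follows from (6) and (17).

**Step 4: the selected model.** The two solutions differ, because the largest absolute inner product of a column with the residual is $\mu_1$ for the first and $\mu_2$ for the second. Let $f_i=\frac12\|z-g_i\|^2$, and let $l_i$ be the ℓ₁ norm of the $i$th solution. Uniqueness gives
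$$f_1+\mu_1l_1<f_2+\mu_1l_2,\qquad f_2+\mu_2l_2<f_1+\mu_2l_1.$$
Multiplying these by $\mu_2$ and $\mu_1$, respectively, and adding yields $f_1<f_2$. Both supports have size $m$, so (6) proves (b).

Finally, $2|S|-p$ is constant and $E\hat\sigma^2=\sigma^2$. Using $\hat\sigma^2$ therefore changes neither the comparison nor the expectations. ∎

## E Proof of Lemma 3

**Operations on codes.** A code for a set is also a code for each subset. We use three further operations.

- *Padding.* To increase $q$, append copies of a triple with a larger $c_j$.
- *Translation.* To translate $\mathcal W$ by $v$, replace $(a_j,c_j)$ by $(a_j+v/(\nu^Tb^*),\ c_j+v^Ta_j)$. Condition (C1) persists because $\sum_jx_j(w)=\nu^Tb^*>0$. The new slacks at $\alpha+v$ differ from the old slacks at $\alpha$ by a constant, which is removed by adding a multiple of $\nu$ to $\beta$.
- *Product.* Placing an $(m,q)$-code and an $(m',q')$-code in disjoint coordinates gives an $(m+m',q+q')$-code for the product set.

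**A direct code.** Every finite $\mathcal W\subset\mathbb Z^k$ has a $(1,|\mathcal W|)$-code. Use the triples $(v,1,\|v\|^2/2)$ for $v\in\mathcal W$, with $b^*=\nu=1$ and $T_w=\{w\}$. For $\beta=\|w\|^2/2-\alpha^Tw$, the slack at $v$ is
$$\tfrac12\left(\|v-\alpha\|^2-\|w-\alpha\|^2\right).$$
When $\|\alpha-w\|_\infty<1/2$, this is positive for all $v\ne w$.

**A folded code.** For integers $B\ge2$ and $r\ge1$, we construct a $(2r,r(B+1))$-code for $\{\frac12,\frac32,\dots,B^r-\frac12\}$.

At level $l=1,\dots,r$, take the nodes $d\in B^{r-l}\{0,1,\dots,B\}$ and the folding map
$$\pi_l(t)=\operatorname{dist}(t,\,2B^{r-l}\mathbb Z).$$
This map sends each interval between neighboring nodes isometrically onto $[0,B^{r-l}]$, and it sends integers to integers.

Let $e_0,e_1,\dots,e_r,e_1',\dots,e_r'$ be the standard basis of $\mathbb R\times\mathbb R^{2r}$, with $e_0$ spanning the first factor. Define
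$$(a_{l,d},b_{l,d})=d\,e_{l-1}-\pi_l(d)e_l+e_l',\qquad c_{l,d}=\tfrac12\left(d^2-\pi_l(d)^2\right),$$
and put $\nu=\sum_le_l'$ and $b^*=\nu-\frac12e_r$.

For $|\alpha-w|<1/2$, set $t_0=\alpha$ and $t_l=\pi_l(t_{l-1})$. As $\alpha$ varies, each $t_l$ runs isometrically over an open interval between two consecutive integers in $[0,B^{r-l}]$. Hence $t_{l-1}$ stays strictly between the same two neighboring nodes of level $l$. These $2r$ nodes form $T_w$.

To check (C1), take $\alpha=w$, so that $t_r=1/2$. At level $l$, use the positive weights that express $t_{l-1}$ as a convex combination of its two nodes. The weighted sum of the two vectors is
$$t_{l-1}e_{l-1}-t_le_l+e_l'.$$
The sum over $l$ telescopes to $(w,b^*)$.

For linear independence, suppose that a combination of the $2r$ vectors $b_{l,d}$ vanishes. The two nodes of a level have different values of $\pi_l$. The coordinates $e_r$ and $e_r'$ therefore force both coefficients of level $r$ to vanish. The same argument then applies to the levels $r-1,\dots,1$ in turn.

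To check (C2), choose $\beta$ by
$$(\alpha,\beta)=\sum_{l=0}^rt_le_l+\frac12\sum_{l=1}^r(t_l^2-t_{l-1}^2)e_l'.$$
The slack at $(l,d)$ is then
$$\tfrac12\left[(d-t_{l-1})^2-(\pi_l(d)-t_l)^2\right].$$
It vanishes at the two neighboring nodes, by the isometry. At every other node it is positive, because $|d-t_{l-1}|>B^{r-l}\ge|\pi_l(d)-t_l|$.

**Counting.** Put $M'=2M+1$, $\ell=\log(ep/s)$ and $B=\lfloor p/s\rfloor\ge4$. Since $ep/s<e(B+1)\le B^2$, we have $\log B\ge\ell/2$.

Suppose first that $B\ge M'$, and let $d=\lfloor\log B/\log M'\rfloor\ge1$. The direct code for $\{-M,\dots,M\}^d$ has at most $B$ triples. The product of $s$ copies has $m=s$, at most $sB\le p$ triples, and
$$k=sd\ge\frac{s\ell}{4\log M'}.$$
Also $k+m=s(d+1)\le sB\le p$.

Suppose next that $B<M'$, and let $r=\lceil\log M'/\log B\rceil$. Then $r\le4\log M'/\ell\le s/2$. By translation and restriction, the folded code gives a $(2r,r(B+1))$-code for $\{-M,\dots,M\}$. Take the product of $k=\lfloor s/(2r)\rfloor$ copies. It has $m=2rk\le s$, at most $s(B+1)/2\le p$ triples, and
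$$k\ge\frac s{4r}\ge\frac{s\ell}{16\log M'}.$$
Also $k+m\le2s\le p$.

In both cases, padding to $p$ triples completes the proof. ∎
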